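\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{innerre}{Restatement of Theorem}
\newenvironment{restate}[1]{\renewcommand\theinnerre{#1}\innerre}{\endinnerre}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Open Problem}
\newcommand{\E}{\mathbb{E}}

\title{Randomization Beats Divisibility in Online Class Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online class matching, items arrive one at a time and are matched to agents who belong to known classes. The goal is to limit envy between classes without discarding an item that some agent could use. The best possible approximation to class envy-freeness (CEF) has been open, both for divisible items and for randomized algorithms.

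We show that the optimal ratio for deterministic algorithms with divisible items is exactly $1-1/e$, for any number $k\ge2$ of classes. Our main result is that randomization breaks this barrier. For two classes, we give a non-wasteful randomized algorithm for \emph{indivisible} items whose CEF ratio is strictly greater than $1-1/e$. It is therefore fairer, in the worst case, than every deterministic non-wasteful algorithm that may split items. No such separation is possible for the classical objective of online matching.

Finally, we improve the upper bound for randomized algorithms from $0.761$ to $0.722$.
\end{abstract}

\section{Introduction}
A platform that hands out food donations or ride requests must place each item as it arrives. Online bipartite matching models this task, usually with the aim of serving as many agents as possible. When the agents come from different communities, it also matters how the items are spread among those communities.

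Hosseini, Huang, Igarashi and Shah~\cite{HHIS} formalized this concern as \emph{class envy-freeness}. A matching is $\alpha$-CEF if each class gets at least $\alpha$ times the value it could obtain by optimally rematching the items of another class. The empty matching has no envy, so algorithms are also required to be \emph{non-wasteful}. For divisible items, their deterministic \textsc{Equal-Filling} algorithm is $(1-1/e)$-CEF, and they proved an upper bound of $3/4$. Hajiaghayi, Jahan, Sharifi, Shin and Springer~\cite{HJSSS} gave an upper bound of $0.677$. For indivisible items, they gave a randomized $\frac12$-CEF algorithm and an upper bound of about $0.761$.

In online matching, the divisible problem is normally a relaxation of the randomized one. The matching probabilities of a randomized algorithm define a deterministic divisible algorithm that gives every agent the same expected value. One would thus expect the divisible ratio to be a ceiling, which randomized algorithms can at best reach. This suggests studying the gaps left by~\cite{HHIS,HJSSS} together.

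\begin{problem}\label{prob}
What is the best CEF ratio of a deterministic non-wasteful algorithm for divisible items? How does the best randomized algorithm for indivisible items compare with it?
\end{problem}

\subsection{Our Results}
We answer the first question exactly.

\begin{theorem}[Divisible CEF upper bound; informal]\label{thm:det}
For every $k\ge2$, the optimal CEF ratio of deterministic non-wasteful algorithms for divisible items is $1-1/e=0.63212\ldots$
\end{theorem}

Our main theorem shows that this ratio is not a ceiling for randomized algorithms.

\begin{theorem}[Randomized algorithm; informal]\label{thm:main}
For two classes and indivisible items, the \textsc{Tilted-Ranking} algorithm is non-wasteful and $0.6323$-CEF. The same holds for any number of classes if each item is liked by at most two of them.
\end{theorem}

The margin is small and we have not optimized it. Its significance is that it is positive: by Theorem~\ref{thm:det}, no deterministic algorithm attains this guarantee, even if it may split items. We do not prove the separation for instances in which three or more classes compete for an item.

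We also limit how much randomization can gain.

\begin{theorem}[Randomized CEF upper bound; informal]\label{thm:rand}
No randomized non-wasteful algorithm is $0.722$-CEF, even for two classes.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{\textbf{Deterministic, divisible}} & \multicolumn{2}{c}{\textbf{Randomized, indivisible}}\\
 & Prior work & This paper & Prior work & This paper\\ \hline
Alg. & $1-1/e$ \cite{HHIS} & -- & $1/2$ \cite{HJSSS} & $0.6323$ (two classes)\\
Bound & $0.677$ \cite{HJSSS} & $1-1/e$ & $0.761$ \cite{HJSSS} & $0.722$
\end{tabular}
\caption{CEF ratios of non-wasteful algorithms. Our upper bounds hold for every $k\ge2$.}
\end{table}

\subsection{Related Work}
\paragraph{Online Matching.}
The optimal ratio for the size of the matching is $1-1/e$. It is attained by \textsc{Ranking}~\cite{KVV} for indivisible items and by water-filling~\cite{KP} for divisible ones. Our algorithm uses \textsc{Ranking} within each class, and our analysis uses the critical ranks of Devanur, Jain and Kleinberg~\cite{DJK}. Our hard instances are built from the upper-triangular graphs of~\cite{KVV,KP}.

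\paragraph{Fair Division.}
The optimistic valuations that define envy between classes are due to Benabbou et al.~\cite{BCEZ}. Our rule for choosing between two classes lets them consume probability mass at prescribed speeds, an idea taken from the eating mechanisms of Bogomolnaia and Moulin~\cite{BM}.

\paragraph{Fair Online Matching.}
The closest works are~\cite{HHIS,HJSSS}. Our method of bounding envy at each level and integrating over levels follows the analysis of \textsc{Equal-Filling}. The device of ending an instance with items that only the rival class can accept also appears in~\cite{HHIS}. Borst and Springer~\cite{BS} trade CEF against welfare, with CEF ratios up to $1-1/e$ for divisible items and up to $\frac12$ for indivisible ones.\footnote{Their account of prior work calls the ratio $1-1/e$ optimal. The tightness result of~\cite{HHIS} concerns class proportionality, and the upper bound proved there for CEF is $3/4$.} They note that, because optimistic valuations are concave, a randomized CEF guarantee need not transfer to a deterministic divisible algorithm. Theorems~\ref{thm:det} and~\ref{thm:main} show that in general it cannot.

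\section{Model}
An instance is a bipartite graph $(N,M,E)$ with agents $N$ and items $M$. Agent $a$ \emph{likes} item $o$ if $(a,o)\in E$. The agents are partitioned into classes $N_1,\dots,N_k$, and a class likes an item if one of its agents does.

\paragraph{Matching.}
A divisible matching $X=(x_{a,o})$ puts nonnegative weights on the edges, with total at most $1$ at every vertex. It is indivisible if all weights are $0$ or $1$. The total weight at an agent is its \emph{load}. An agent of load $1$ is \emph{saturated}, and an item of total weight $1$ is \emph{fully assigned}. The bundle of class $i$ is $Y_i=(\sum_{a\in N_i}x_{a,o})_{o\in M}$, which we treat as a set when $X$ is indivisible.

\paragraph{Class Valuations.}
The value $V_i(X)$ is the total load of $N_i$. For $y\in[0,1]^M$, the \emph{optimistic valuation} $V_i^*(y)$ is the largest total weight of a divisible matching of $N_i$ that uses at most $y_o$ of each item $o$. For a set of items, this is the size of a maximum matching between that set and $N_i$. Note that $V_i^*(Y_i)=V_i(X)$.

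\subsection{Definitions of Fairness and Efficiency}
\begin{definition}[Class Envy-Freeness]
A matching $X$ is $\alpha$-CEF if $V_i(X)\ge\alpha V_i^*(Y_j)$ for all classes $i,j$.
\end{definition}

\begin{definition}[Non-Wastefulness]
A matching is non-wasteful if every item liked by an unsaturated agent is fully assigned.
\end{definition}

\subsection{Online Model}
The agents and classes are known in advance. Each item reveals its edges on arrival and is allocated irrevocably. The input may end at any time. For randomized algorithms we use the definition of~\cite{HHIS,HJSSS,BS}, in which the instance is fixed before the random choices are made.

\begin{definition}
A randomized algorithm is non-wasteful if its output always is. It is $\alpha$-CEF if $\E[V_i(X)]\ge\alpha\,\E[V_i^*(Y_j)]$ for every instance and all classes $i,j$.
\end{definition}

As usual in competitive analysis, we place no limit on computation.

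\section{Randomized Algorithms}\label{sec:alg}
In this section every item is liked by at most two classes. An item liked by exactly two is \emph{contested}. As in \textsc{Ranking}, each agent $a$ draws an independent uniform rank $r_a\in(0,1)$, and each class prefers its agents of low rank. The main design question is how to compare ranks across classes.

A \emph{schedule} for an item $o$ contested by classes $i$ and $j$ is a pair of continuous nondecreasing functions $f_i,f_j:[0,2]\to[0,1]$ with $f_i(t)+f_j(t)=t$. If only class $i$ likes $o$, we use $f_i(t)=t/2$. An agent $a\in N_c$ is \emph{called} at the first time $t$ with $f_c(t)=r_a$. Among the unsaturated agents who like $o$, the first to be called receives it, with ties broken by a fixed order.

Let $t_o$ be the time at which the recipient is called, and put $t_o=2$ if there is no recipient. The \emph{level} of $o$ for class $c$ is
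\[
T_{c,o}=f_c(t_o).
\]
If class $c$ receives $o$, this is the rank of the recipient. Otherwise, it is the rank that an agent of class $c$ would have had to beat. The next lemma lets us divide an indivisible item in any proportion, at all levels at once.

\begin{lemma}\label{lem:schedule}
Let $o$ be contested by $i$ and $j$, and fix the schedules of all earlier items. For any shares $w_i,w_j\ge0$ with $w_i+w_j=1$, there is a schedule for $o$, not depending on the realized ranks, such that
\[
\Pr[o\in Y_c,\ T_{c,o}\le z]\ \ge\ w_c\Pr[T_{c,o}\le z]\qquad\text{for all }c\in\{i,j\},\ z\in[0,1).
\]
\end{lemma}

We fix one such schedule for each history and each pair of shares. The \emph{neutral run} uses shares $\frac12,\frac12$ for every contested item. Let $q_{c,o}$ be the probability that the neutral run gives $o$ to class $c$. This number depends only on the items up to and including $o$, so it is available online.

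Algorithm~\ref{alg} usually performs the neutral run. With small probability it instead favors one class of each pair for the whole input.

\begin{algorithm}[h]
\caption{\textsc{Tilted-Ranking}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw a mode: \emph{neutral}, \emph{up} or \emph{down}, with probabilities $\frac{50}{52},\frac1{52},\frac1{52}$
\STATE Independently draw the ranks $r_a$
\FOR{each arriving item $o$}
\IF{$o$ is contested}
\IF{the mode is neutral}
\STATE Give both classes share $\frac12$
\ELSE
\STATE Let $c$ be the class of larger index (mode up) or smaller index (mode down)
\STATE Give the other class $d$ the share $w_d=\frac25(1+q_{c,o}-q_{d,o})$, and set $w_c=1-w_d$
\ENDIF
\STATE Take the schedule of Lemma~\ref{lem:schedule}, given the earlier schedules of this mode
\ENDIF
\STATE Match $o$ to the first-called unsaturated agent who likes it, if there is one
\ENDFOR
\end{algorithmic}
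\end{algorithm}

In a non-neutral mode we say that $c$ is \emph{favored} and $d$ is \emph{disfavored}.

\begin{restate}{\ref{thm:main}}[Formal]
On instances in which every item is liked by at most two classes, Algorithm~\ref{alg} is non-wasteful and $0.6323$-CEF.
\end{restate}

\begin{proof}[Proof Sketch]
The neutral run is $(1-1/e)$-CEF. We show that this is nearly tight for the envy of $i$ toward $j$ only if class $i$ values $j$'s bundle almost as much as \emph{all} the items the two classes contest. In that case, giving $j$ more items barely raises $V_i^*(Y_j)$, while giving $j$ fewer items still improves $i$'s position. Tilting in a random direction therefore produces a net gain.

It remains to limit what class $i$ loses when it is disfavored. Its share of each item $o$ is then at least $\frac45q_{j,o}$. This lets us compare its value with the bundle that $j$ receives in an independent neutral run. The full proof is in Appendix~\ref{app:alg}.
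\end{proof}

\section{Improved CEF Upper Bounds}\label{sec:upper}
Both bounds use two classes. For $k>2$, add classes that like no item. We write $\bar c$ for the class other than $c$.

Each class has $n$ \emph{core} agents and $n$ \emph{spare} agents. The adversary maintains a set $A_c$ of \emph{active} core agents, initially all of them. In each \emph{round}, one item arrives that is liked by exactly $A_1\cup A_2$, after which some agents may be deactivated. Let $y_c$ be the amount that class $c$ has received in the rounds so far, and let $\ell_c$ be the average load of $A_c$.

The adversary may end the input by \emph{flooding} class $c$. It then sends $2n$ items liked by exactly $A_c$ and the spare agents of $\bar c$. Non-wastefulness forces these spare agents to be saturated, since otherwise all $2n$ items would be fully assigned to agents of total load less than $2n$. Class $\bar c$ thus receives $n$ units that every agent of $A_c$ likes, while
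\begin{equation}\label{eq:flood}
V_c(X)\le y_c+|A_c|(1-\ell_c).
\end{equation}
Here $y_c$ and $\ell_c$ are measured before the flood.

\subsection{Indivisible setting}
\begin{restate}{\ref{thm:rand}}[Formal]
For $k\ge2$, every randomized non-wasteful $\alpha$-CEF algorithm has $\alpha\le1-\frac{\ln3.6}{4.6}<0.722$. This holds for both indivisible and divisible items.
\end{restate}

\begin{proof}[Proof Sketch]
Deactivate one random agent of each class per round, and flood when $5n/18$ remain in each. Every item of the first phase then has its own agent in each class. Envy is therefore linear in the allocation, and tilting gains nothing. See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Divisible setting}
\textsc{Equal-Filling} is deterministic, non-wasteful and $(1-1/e)$-CEF for divisible items and every $k$~\cite[Theorem~3]{HHIS}. We prove the matching bound.

\begin{restate}{\ref{thm:det}}[Formal]
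For $k\ge2$ and $\beta>1-1/e$, no deterministic non-wasteful algorithm for divisible items is $\beta$-CEF.
\end{restate}

\begin{proof}[Proof Sketch]
Deactivate a least-loaded agent of class $c$ each time the \emph{other} class gains a unit. After a flood, the bundle of $\bar c$ can then serve all $n$ core agents of $c$. So both classes must at all times have room to reach value $\beta n$. A potential function shows that no way of splitting the items keeps this much room in both. See Appendix~\ref{app:upper}.
\end{proof}

\section{Discussion \& Open Problems}
The two main theorems turn on the same fact. To hold an algorithm to $1-1/e$, the adversary must deactivate the agents of one class at the rate at which the other class collects items. It can do so against any deterministic algorithm. \textsc{Tilted-Ranking} makes this rate random, and no fixed input suits all three modes.

Several questions remain. For two classes, the optimal randomized ratio lies between $0.6323$ and $0.722$. We do not know whether $1-1/e$ can be beaten when many classes contest one item, because the shares our analysis needs can then sum to more than one. Lemma~\ref{lem:schedule} is an existence statement, and we make no claim about running time. It would also be interesting to know whether tilting improves the trade-offs between CEF and welfare in~\cite{BS}.

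\appendix
\section{Omitted Proofs}
\subsection{Proofs from Section~\ref{sec:alg}}\label{app:alg}
Fix distinct classes $i,j$, and let $M_{ij}$ be the set of items they contest. Class $i$ likes no other item of $Y_j$, so $V_i^*(Y_j)=V_i^*(Y_j\cap M_{ij})$.

One non-neutral mode favors $i$ on all of $M_{ij}$, and the other disfavors $i$ on all of $M_{ij}$. Denote these modes by $+$ and $-$, and the neutral mode by $0$. For $\sigma\in\{0,+,-\}$, put
\[
W^\sigma=\E[V_i(X)\mid\text{mode }\sigma],\qquad U^\sigma=\E[V_i^*(Y_j)\mid\text{mode }\sigma].
\]
We also define
\[
H=V_i^*(M_{ij}),\qquad s_o=q_{i,o}-q_{j,o},\qquad S=\sum_{o\in M_{ij}}\max\{s_o,0\}.
\]
The theorem follows from two lemmas.

\begin{lemma}[Neutral mode]\label{lem:neutral}
$50\,W^0\ge30.9615\,U^0+0.6325\,H+0.425\,S$.
\end{lemma}

\begin{lemma}[Tilted modes]\label{lem:tilt}
$W^-\ge0.5707\,U^0$, \ $W^+\ge0.6321\,U^0$, \ and \ $W^+\ge0.7298\,(U^+-\frac23S)$.
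\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An item is matched whenever an unsaturated agent likes it, so the algorithm is non-wasteful. Averaging the two bounds on $W^+$ with weights $0.133$ and $0.867$ gives
\[
W^+\ge0.084\,U^0+0.6327\,U^+-0.422\,S.
\]
Add the bounds on $50W^0$ and $W^-$, and use $S\ge0$ and $H\ge U^-$. We obtain
\begin{align*}
50W^0+W^++W^-&\ge31.6162\,U^0+0.6327\,U^++0.6325\,U^-\\
&\ge0.6323\,(50U^0+U^++U^-).
\end{align*}
Dividing by $52$ gives $\E[V_i(X)]\ge0.6323\,\E[V_i^*(Y_j)]$.
\end{proof}

We now construct the schedules, then prove a general bound on optimistic valuations, and finally derive the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
For a schedule of $o$, let $F_c(t)=\Pr[o\in Y_c,\ t_o\le t]$. This depends on the schedule only through its values on $[0,t]$. A given agent of class $c$ is called during $(t,t']$ with probability $f_c(t')-f_c(t)$, so
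\begin{equation}\label{eq:lip}
0\le F_c(t')-F_c(t)\le|N|\,\bigl(f_c(t')-f_c(t)\bigr).
\end{equation}
Let $D(t)=w_jF_i(t)-w_iF_j(t)$. We first find a schedule with $D(t)=0$ until one of its two functions reaches $1$.

For an integer $K$, build a schedule in $2K$ steps of duration $1/K$. In each step, one function rises at unit speed and the other stays constant. While both are below $1$, raise $f_i$ if $D\le0$ at the start of the step, and raise $f_j$ otherwise. Once one function equals $1$, raise the other. By~\eqref{eq:lip}, $|D(t)|\le|N|/K$ as long as both functions are below $1$.

Schedules are $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence of these schedules converges uniformly to a schedule $(f_i,f_j)$. For all but countably many $r\in(0,1)$, the equation $f_c(t)=r$ has a unique solution, and the call time of rank $r$ converges to it. So almost surely every agent's call time converges.

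Under the limit schedule, an agent's call time is an injective function of its rank. For fixed $t$, the limiting call times are therefore almost surely distinct from each other and from $t$. The set of unsaturated agents when $o$ arrives does not depend on the schedule of $o$. Bounded convergence now shows that $F_c(t)$ converges along the subsequence to its value under the limit schedule.

Let $t^*$ be the first time at which a limit function equals $1$. For $t<t^*$, both approximating functions are eventually below $1$ at $t$, so $D(t)=0$ for the limit schedule. By continuity, $D(t^*)=0$ as well.

We verify the lemma for $c=i$; the other case is symmetric. Given $z<1$, let $t$ be the largest time with $f_i(t)\le z$. Then $t<2$, and $T_{i,o}\le z$ holds exactly when $o$ is matched with $t_o\le t$. The desired inequality is thus $F_i(t)\ge w_i(F_i(t)+F_j(t))$, that is, $D(t)\ge0$. This holds if $t\le t^*$. If $t>t^*$, then $f_i(t^*)\le z<1$, so $f_j(t^*)=1$. By~\eqref{eq:lip}, $F_j$ is constant after $t^*$, and hence $D(t)\ge D(t^*)=0$.
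\end{proof}

\begin{lemma}\label{lem:cover}
Fix schedules for all items. Let $G(z)$ be the expected number of agents of class $i$ who are matched and have rank at most $z$. Then $G$ is Lipschitz, $G(0)=0$ and $G(1)=\E[V_i(X)]$. Moreover, let $Z\subseteq M_{ij}$ be any random set, possibly dependent on the ranks. For almost every $z\in[0,1]$,
\[
\E[V_i^*(Z)]\le G'(z)+\sum_{o\in M_{ij}}\Pr[o\in Z,\ T_{i,o}\le z].
\]
\end{lemma}

\begin{proof}
For $a\in N_i$, consider the run with $a$ deleted, keeping the same schedules and the same other ranks. Mark its quantities with the superscript $-a$. Define the \emph{critical rank}
\[
\tau_a=\max\{T^{-a}_{i,o}: a\text{ likes }o\},
\]
with $\tau_a=0$ if $a$ likes nothing. It is independent of $r_a$. We use two properties.

First, \emph{almost surely $a$ is matched if and only if $r_a<\tau_a$.} The two runs agree for as long as $a$ is unmatched. Suppose $a$ is unmatched when an item $o$ that it likes arrives. If $r_a<T_{i,o}^{-a}$, then $a$ is called before $t_o^{-a}$ and receives $o$. If $r_a>T_{i,o}^{-a}$, then $a$ is called after $t_o^{-a}$ and does not. Equality has probability zero.

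Second, \emph{$T_{i,o}\le\tau_a$ whenever $a$ likes $o$.} By induction over the items, every agent unsaturated in the run without $a$ is also unsaturated in the real run. Indeed, each item orders the agents in the same way in both runs. So if its real recipient is available in the run without $a$, that agent is chosen there too. The inclusion gives $t_o\le t_o^{-a}$, and hence $T_{i,o}\le T_{i,o}^{-a}\le\tau_a$.

Let $C_z=\{a\in N_i:\tau_a>z\}$. By the first property,
\[
G(z)=\sum_{a\in N_i}\E[\min\{\tau_a,z\}]=\int_0^z\E|C_x|\,dx.
\]
By the second, every item liked by an agent of $N_i\setminus C_z$ has level at most $z$. Hence in every realization
\[
V_i^*(Z)\le|C_z|+|\{o\in Z:T_{i,o}\le z\}|.
\]
Taking expectations completes the proof.
\end{proof}

In the next two proofs we work within one mode at a time, and $G$ is the function of Lemma~\ref{lem:cover} for that mode. For $o\in M_{ij}$ and $z<1$, let $w_o$ be the share of class $i$, and write
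\[
p_o=\Pr[T_{i,o}\le z],\qquad \mu_o=\Pr[o\in Y_i,\ T_{i,o}\le z].
\]
An item of $M_{ij}$ with level below $1$ goes to $i$ or $j$. An item that goes to $i$ has level equal to the rank of its recipient. With Lemma~\ref{lem:schedule}, this gives
\begin{equation}\label{eq:basic}
\mu_o\ge w_op_o,\qquad \Pr[o\in Y_j,\ T_{i,o}\le z]=p_o-\mu_o,\qquad \sum_{o\in M_{ij}}\mu_o\le G(z).
\end{equation}
We also use the following fact, obtained by integrating $(e^{z/\lambda}G(z))'$. If $\lambda>0$ and $G'+G/\lambda\ge B$ almost everywhere on $[x,x']$, then
\begin{equation}\label{eq:ode}
G(x')\ge e^{-(x'-x)/\lambda}G(x)+\lambda\bigl(1-e^{-(x'-x)/\lambda}\bigr)B.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:neutral}]
Here $w_o=\frac12$, so $p_o\le2\mu_o$. We claim that for almost every $z$,
\begin{equation}\label{eq:three}
H\le G'(z)+2G(z),\qquad U^0\le G'(z)+G(z),\qquad U^0\le G'(z)+W^0-S.
\end{equation}
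The first inequality is Lemma~\ref{lem:cover} with $Z=M_{ij}$. With $Z=Y_j\cap M_{ij}$, that lemma gives $U^0\le G'(z)+\sum_o(p_o-\mu_o)$. The second inequality follows because $p_o-\mu_o\le\mu_o$.

For the third, note that $p_o-\mu_o\le q_{j,o}$ and $p_o-\mu_o\le\mu_o\le q_{i,o}$. So $p_o-\mu_o\le q_{i,o}-\max\{s_o,0\}$. Now sum over $o$ and use $\sum_oq_{i,o}\le W^0$.

Set $h=0.0344$, $\eta=0.0086$ and $R=e^{h+\eta-1}$. Apply the three inequalities of~\eqref{eq:three} on $[0,h]$, $[h,1-\eta]$ and $[1-\eta,1]$, respectively. Using~\eqref{eq:ode} for the first two, we get
\begin{align*}
G(h)&\ge\tfrac12(1-e^{-2h})H,\\
G(1-\eta)&\ge R\,G(h)+(1-R)U^0,\\
W^0=G(1)&\ge G(1-\eta)+\eta\,(U^0+S-W^0).
\end{align*}
Combining these,
\[
W^0\ge\Bigl(1-\frac R{1+\eta}\Bigr)U^0+\frac{R\,(1-e^{-2h})}{2(1+\eta)}\,H+\frac\eta{1+\eta}\,S.
\]
We have $R/(1+\eta)=0.380768\ldots$ and $(1-e^{-2h})/2=0.033243\ldots$. The three coefficients therefore exceed $0.61923$, $0.01265$ and $0.0085$. Multiplying by $50$ gives the lemma.
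\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Since $q_{i,o}+q_{j,o}\le1$, we have $q_{j,o}\le(1-s_o)/2$. Also $s_o\ge-1$. The share of class $i$ therefore satisfies
\[
w_o=\tfrac25(1-s_o)\ge\tfrac45\,q_{j,o}\quad\text{in mode }-,\qquad
w_o=\tfrac{3-2s_o}5\ge\tfrac{1-s_o}2\ge q_{j,o}\quad\text{in mode }+.
\]
Thus $w_o\ge\lambda q_{j,o}$, with $\lambda=\frac45$ in mode $-$ and $\lambda=1$ in mode $+$.

Let $Z$ be the set of items of $M_{ij}$ that class $j$ receives in a neutral run with \emph{independent} ranks. Then $\E[V_i^*(Z)]=U^0$. By independence and~\eqref{eq:basic},
\[
\Pr[o\in Z,\ T_{i,o}\le z]=q_{j,o}\,p_o\le\mu_o/\lambda.
\]
Lemma~\ref{lem:cover} gives $U^0\le G'+G/\lambda$ almost everywhere. By~\eqref{eq:ode} on $[0,1]$,
\[
W^-\ge\tfrac45(1-e^{-5/4})\,U^0\ge0.5707\,U^0,\qquad W^+\ge(1-e^{-1})\,U^0\ge0.6321\,U^0.
\]

For the last bound, stay in mode $+$ and take $Z=Y_j\cap M_{ij}$ from the same run. The inequality $\mu_o\ge\frac{3-2s_o}{5}p_o$ rearranges to
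\[
p_o-\mu_o\le\tfrac23\mu_o+\tfrac23s_op_o\le\tfrac23\mu_o+\tfrac23\max\{s_o,0\}.
\]
Lemma~\ref{lem:cover} gives $U^+-\frac23S\le G'+\frac23G$ almost everywhere. By~\eqref{eq:ode},
\[
W^+\ge\tfrac32(1-e^{-2/3})\bigl(U^+-\tfrac23S\bigr).
\]
The constant exceeds $0.7298$. Since also $W^+\ge0$, the claimed bound holds whatever the sign of $U^+-\frac23S$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:upper}}\label{app:upper}
\subsubsection{Indivisible Setting}
\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $n$ be a multiple of $18$ and let $\nu=5n/18$. Run $n-\nu$ rounds. After each round, deactivate a uniformly random active agent of each class, independently of the algorithm. Expectations below are over both these choices and those of the algorithm.

If an amount $d_t\le1$ is assigned in round $t$, then $\ell_1+\ell_2$ rises by $d_t/(n-t+1)$. These increases total at most $\ln(n/\nu)=\ln3.6<1.3$. The deactivations after a round change $\ell_1+\ell_2$ by at most $2/\nu$, with conditional mean zero. Their cumulative effect is a martingale of variance at most $4n/\nu^2=O(1/n)$.

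If $d_t<1$, then non-wastefulness forces $\ell_1+\ell_2=2$, so the martingale is at least $0.7$ at that moment. By Chebyshev's inequality this has probability $O(1/n)$, uniformly in $t$. After the last round, therefore,
\[
\E[y_1+y_2]=n-\nu-O(1),\qquad\E[\ell_1+\ell_2]=\ln3.6-O(1/n).
\]

Now flood class $c$. The part of item $t$ held by class $\bar c$ can be rematched to the agent of class $c$ deactivated after round $t$. The flood items held by $\bar c$ can saturate $A_c$. Hence $V_c^*(Y_{\bar c})\ge y_{\bar c}+\nu$.

The $\alpha$-CEF guarantee holds for each fixed order of deactivations, and so also on average. With~\eqref{eq:flood}, it gives
\[
\E[y_c]+\nu\,(1-\E[\ell_c])\ge\alpha\,(\E[y_{\bar c}]+\nu)\qquad(c=1,2).
\]
The rounds are the same for both choices of $c$, so we may add the two inequalities. This yields
\[
\alpha\le1-\frac{\nu\ln3.6}{n+\nu}+O(1/n)=1-\frac{\ln3.6}{4.6}+O(1/n).
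\]
Letting $n\to\infty$ completes the proof.
\end{proof}

\subsubsection{Divisible Setting}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
Suppose a deterministic non-wasteful algorithm is $\beta$-CEF with $1-1/e<\beta\le1$. Put $m=n+2$, and take $n$ so large that $(1-1/e)m+1<\beta n$.

After each round and for each $c$, if $\lfloor y_{\bar c}\rfloor$ has increased, deactivate an agent of least load in $A_c$. A round raises $y_{\bar c}$ by at most $1$, so between rounds
\[
|A_c|=n-\lfloor y_{\bar c}\rfloor.
\]
Stop after the first round in which $\max\{y_1,y_2\}\ge(1-1/e)m$. Throughout the process, $y_c<(1-1/e)m+1<\beta n$. In particular, both active sets stay nonempty. For $u,v>0$, define
\[
\Phi(u,v)=2\ln\frac m{\max\{u,v\}}+1-\frac{\min\{u,v\}}{\max\{u,v\}}.
\]

\begin{claim}\label{cl:room}
After every round, $y_c+|A_c|(1-\ell_c)\ge\beta n$ for $c=1,2$.
\end{claim}

\begin{claim}\label{cl:pot}
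After every round, $\ell_1+\ell_2\ge\Phi(m-y_1,\,m-y_2)$.
\end{claim}

We first derive a contradiction from the claims. Since $y_c<\beta n$, Claim~\ref{cl:room} gives $\ell_c<1$ after every round. By non-wastefulness every item is then fully assigned, so the process stops.

At that point assume by symmetry that $y_1\ge y_2$. Put $u=m-y_1$, $v=m-y_2$ and $x=v/u\ge1$. The stopping rule gives $u\le m/e$. Since $|A_2|\le u$, Claim~\ref{cl:room} gives
\[
u(1-\ell_2)\ge\beta n-y_2>y_1-y_2=v-u.
\]
Thus $\ell_2<2-x$, and so $\ell_1+\ell_2<3-x$. On the other hand, Claim~\ref{cl:pot} gives
\[
\ell_1+\ell_2\ge2\ln\frac m{xu}+1-\frac1x\ge3-2\ln x-\frac1x.
\]
Hence $x-1/x-2\ln x<0$. This is impossible for $x\ge1$, because the left side vanishes at $x=1$ and has derivative $(1-1/x)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:room}]
Consider the input that floods class $c$ after the round in question. Cut the amount that class $\bar c$ received during the rounds into consecutive units, in order of arrival. The $r$-th deactivated agent of class $c$ was active through the round in which $y_{\bar c}$ reached $r$. It therefore likes every item contributing to the $r$-th unit, and can be saturated by that unit.

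The flood items held by $\bar c$ can saturate $A_c$. So $V_c^*(Y_{\bar c})\ge n$, and $\beta$-CEF requires $V_c(X)\ge\beta n$. The claim follows from~\eqref{eq:flood}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:pot}]
Both sides are initially zero. For $u\le v$,
\[
-\frac{\partial\Phi}{\partial u}=\frac1v,\qquad
-\frac{\partial\Phi}{\partial v}=\frac2v-\frac u{v^2}=\frac1u-\frac{(v-u)^2}{uv^2}\le\frac1u.
\]
The two derivatives agree when $u=v$. By symmetry, $\Phi$ is continuously differentiable, with $-\partial_u\Phi\le1/v$ and $-\partial_v\Phi\le1/u$ everywhere.

Suppose a round gives amounts $d_1,d_2\le1$ to the two classes. Let $A_1,A_2$ be the active sets during that round. On the segment joining the old and new values of $(u,v)=(m-y_1,m-y_2)$, we have $v\ge n+1-y_2^{\mathrm{old}}\ge|A_1|$, and likewise $u\ge|A_2|$. So $\Phi$ rises by at most
\[
\frac{d_1}{|A_1|}+\frac{d_2}{|A_2|}.
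\]
This is exactly the rise in $\ell_1+\ell_2$ before deactivation. Removing an agent of least load cannot lower an average, so the inequality is preserved.
\end{proof}

\begin{remark}
The same proof, applied to the expected matching, shows that no randomized non-wasteful algorithm guarantees $\E[V_i(X)]\ge\beta\,V_i^*(\E[Y_j])$ with $\beta>1-1/e$. A flood saturates the spare agents in every realization, so both claims still hold. The process still stops, because Claim~\ref{cl:room} keeps the expected free capacity bounded away from zero, and so each item is fully assigned with probability bounded away from zero. The gain in Theorem~\ref{thm:main} therefore relies on the gap between $\E[V_i^*(Y_j)]$ and $V_i^*(\E[Y_j])$.
\end{remark}

\end{document}
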